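# On the limits of clustering in high-dimensional geometric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the clusters of a high-dimensional Gaussian mixture can be recovered from the graph that joins points with a large inner product. This is the Gaussian mixture block model of Li and Schramm. They anticipated that its clustering threshold agrees with that of the stochastic block model once the dimension $d$ exceeds the average degree $np$. We prove this, with the sharp constant, whenever $np\to\infty$ and $d\gg np\log^3 n$. The condition on $d$ is optimal up to logarithmic factors. For any fixed number of clusters, we find the limiting mutual information and the threshold for partial recovery. For two balanced clusters, we also find the exact optimal misclassification rate and show that a semidefinite program attains the threshold. The main tool is a transport map that moves the latent points, one at a time, to reproduce the planted graph without any cluster signal.

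## 1 Introduction

Similarity graphs are a common input to clustering algorithms. Sometimes the analyst builds the graph by thresholding a kernel matrix. Sometimes, as in social networks, only the graph is observed. The theory of graph clustering, however, rests largely on the *stochastic block model* (SBM), whose edges are independent given the labels. There, two balanced communities can be recovered better than by chance exactly when the Kesten–Stigum number exceeds one (Massoulié, 2014; Mossel et al., 2015, 2018). At diverging degree, the mutual information is that of a spiked Wigner matrix (Deshpande et al., 2017; Lelarge and Miolane, 2019). These results do not apply to similarity graphs, whose edges are deterministic functions of shared feature vectors.

Li and Schramm (2023) introduced the *Gaussian mixture block model* to study this situation in high dimensions. It draws $n$ points from a Gaussian mixture in $\mathbb R^d$ and thresholds their inner products to obtain a graph of density $p$. Let $\lambda_n$ be the Kesten–Stigum number of the SBM with the same edge probabilities. Their spectral guarantee needs $\lambda_n\gg\log^{18}n$. Fernandez and Zhu (2026) proved exact recovery by a semidefinite program (SDP) at moderate separation, when $\lambda_n\gtrsim\log n$ and $np\gtrsim \log n$. The lower bound of Li and Schramm is inherited from the problem with observed points, so it ignores the information lost in forming the graph. They left better lower bounds open, and anticipated that for $d\gg np$ the clustering threshold is the same as, or similar to, that of the SBM.

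A natural approach is to show that the two models are close in total variation. But latent geometry remains detectable up to $d\approx(np\log(1/p))^3$ (Bubeck et al., 2016; Liu et al., 2022; Du et al., 2026), the cube of the dimension in question. Other nearby results concern recovery of the latent inner products (Mao and Zhang, 2024), or particular algorithms for kernel matrices with $d\asymp n$ (Vankadara and Ghoshdastidar, 2019; Liao et al., 2021).

We prove the anticipated equivalence for $np\to\infty$ and $d\gg np\log^3n$. This includes sparse graphs with $d$ far below $n$. Our **main contributions** are:

**(1)** For any fixed centered mixture, the mutual information per vertex and the threshold for partial recovery **equal those of the spiked Wigner model**.

**(2)** For two balanced clusters, we give the **exact optimal misclassification rate** at every signal strength.

**(3)** For two balanced clusters, an SDP **attains both thresholds**: partial recovery when $\lambda_n\to\lambda>1$, and vanishing error when $\lambda_n\to\infty$.

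The table compares the conditions for partial recovery of two clusters in this regime.

| | Impossible | Possible in polynomial time |
|---|---|---|
| Earlier bounds | $\lambda_n\ll(1+n/d)\,p\log(1/p)$ | $\lambda_n\gtrsim\log n$ |
| **This paper** | $\lim\lambda_n\le1$ | $\lim\lambda_n>1$ |

Existing proofs of such equivalences (Krzakala et al., 2016; Deshpande et al., 2017) expand a likelihood that factorizes over edges. Here the likelihood is an integral over about $nd$ latent coordinates. We avoid evaluating it by working with a transport map in the latent space.

## 2 Background and Setting

**Notation:** We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $g$ for a standard normal variable. The Euclidean norm is $|\cdot|$, and $\|M\|_{\infty\to1}=\max_{y,y'\in\{\pm1\}^n}y^\top My'$. Limits are taken as $n\to\infty$. Constants $C,c>0$ do not depend on $n$.

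**Setting:** Fix a finitely supported law $\pi\ne\delta_0$ on $\mathbb R^k$ with mean zero, and view $\mathbb R^k$ as the first $k$ coordinates of $\mathbb R^d$. Independently for $i\le n$, draw a label $\sigma_i\sim\pi$ and a point $u_i\sim N(\mu\sigma_i,I_d/d)$. We observe only
$$G_{ij}=\mathbf 1\{\langle u_i,u_j\rangle\ge\tau\},\qquad i\ne j,$$
where $\tau$ is chosen to give edge probability $p\le1/2$. The *two-cluster model* of Li and Schramm has $\pi$ uniform on $\{\pm1\}$. Put
$$t=\bar\Phi^{-1}(p),\qquad \lambda_n=\frac{nd\mu^4\phi(t)^2}{p(1-p)},\qquad \kappa=\mathbb E\langle\sigma_1,\sigma_2\rangle^2 .$$
For two clusters, Lemma 1 shows that the edge probabilities within and between clusters are $p_\pm\approx p\pm\mu^2\sqrt d\,\phi(t)$. So $\lambda_n$ is asymptotically the Kesten–Stigum number $n(p_+-p_-)^2/(4p(1-p))$.

Throughout, we assume
$$np\to\infty,\qquad \frac{d}{np\log^3n}\to\infty,\qquad \mu^4d\log(1/p)\to0. \tag{A}$$
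The last condition is automatic when $\lambda_n$ is bounded. It also holds in the range $\mu\le d^{-1/4}\log^{-1/2}n$ considered by Li and Schramm.

**Recovery:** For a labeling $y\in(\operatorname{supp}\pi)^n$, let $R(y,\sigma)=\frac1n\sum_iy_i\sigma_i^\top$. A possibly randomized estimator $\hat\sigma(G)$ achieves *partial recovery* if $\liminf\mathbb E\|R(\hat\sigma,\sigma)\|_F>0$. For two clusters, the misclassified fraction up to relabeling is $\operatorname{err}(\hat\sigma,\sigma)=(1-|R(\hat\sigma,\sigma)|)/2$.

**The Gaussian comparison model:** Let $\Gamma$ be symmetric with zero diagonal and independent $N(0,1/n)$ entries below the diagonal. The spiked Wigner matrix of strength $\lambda$ has off-diagonal entries $W_{ij}=\sqrt\lambda\langle\sigma_i,\sigma_j\rangle/n+\Gamma_{ij}$. The limit $\iota(\lambda)=\lim I(\sigma;W)/n$ is known (Proposition 1). Set
$$\lambda_c=\sup\{\lambda:\iota(\lambda)=\lambda\kappa/4\}.$$
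For two clusters $\lambda_c=1$, and we let $q=q(\lambda)$ be the largest solution of
$$q=\mathbb E\tanh(\lambda q+\sqrt{\lambda q}\,g).$$
It is positive exactly when $\lambda>1$.

**The semidefinite program:** Let $A_{ij}=(G_{ij}-p)/\sqrt{np(1-p)}$ for $i\neq j$, and $A_{ii}=0$. Define
$$\mathrm{SDP}(M)=\max\{\langle M,Y\rangle:\ Y\succeq0,\ Y_{ii}=1\text{ for all }i\}.$$
Let $\hat Y$ be an optimizer for $M=A$. The estimator $\hat\sigma_{\rm SDP}$ is the sign vector of a sample from $N(0,\hat Y)$.

## 3 Our Results

The dependence between edges could help, by letting an estimator predict and remove noise. It could also hurt, by creating spurious clusters. We show that under (A) it does neither.

### 3.1 The information-theoretic limit

**Theorem 1 (Mutual information and threshold).** *Assume (A) and $\lambda_n\to\lambda\in[0,\infty)$. Then*
$$\tfrac1nI(\sigma;G)\to\iota(\lambda).$$
*If $\lambda>\lambda_c$, partial recovery is possible. If $\lambda<\lambda_c$, every estimator has $\mathbb E\|R(\hat\sigma,\sigma)\|_F\to0$.*

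**Theorem 2 (Optimal error for two clusters).** *In the two-cluster model, under the same assumptions,*
$$\min_{\hat\sigma}\mathbb E\operatorname{err}(\hat\sigma,\sigma)\to\bar\Phi\big(\sqrt{\lambda q}\big),\qquad \mathbb E\operatorname{Var}(\sigma_1\sigma_2\mid G)\to1-q^2 .$$
*In particular, partial recovery is possible if and only if $\lambda>1$.*

For $p\to0$, the critical separation is therefore $\mu^4\sim1/(2ndp\log(1/p))$. For $p=1/2$ it is $\mu^4\sim\pi/(2nd)$.

**Overview of the analysis:** Consider the *null graph*, built from Gaussian points with no clusters. We move the noise part of each point so that the null graph of the moved points is exactly $G$. The relative entropy of this move is, to leading order, the relative entropy between the SBM with fixed labels and an Erdős–Rényi graph.

We then compare Gibbs measures built from $A$ and from $W$ by a Lindeberg argument that replaces one vertex at a time. Together, these two steps show that the true posterior is within relative entropy $o(n)$ of the posterior one would write down for independent edges.

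### 3.2 Optimality of the semidefinite program

**Theorem 3 (Optimality of the SDP).** *Consider the two-cluster model under (A).*

*(a) If $\lambda_n\to\lambda\in(1,\infty)$, then $\hat\sigma_{\rm SDP}$ achieves partial recovery.*

*(b) If $\lambda_n\to\infty$, then $\mathbb E\operatorname{err}(\hat\sigma_{\rm SDP},\sigma)\to0$.*

Applying Theorem 2 along subsequences shows that vanishing error is possible if and only if $\lambda_n\to\infty$. Both thresholds thus coincide with those of the SBM.

**Overview of the analysis:** For (b), we bound the noise in the $\infty\to1$ norm and apply Grothendieck's inequality. Guédon and Vershynin (2016) used this argument for the SBM, and Vankadara and Ghoshdastidar (2019) for kernel matrices. It loses a constant factor. For (a), we therefore follow Montanari and Sen (2016): we approximate the SDP value by a free energy and compare it with the Gaussian case.

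**Remark 1:** A condition on $d$ is necessary. If $d=o(np\log(1/p))$ and $\lambda_n$ is bounded, then $\mu^2d\to0$. Even an observer of the points $u_i$ then has error tending to $1/2$, whatever the value of $\lambda$. So (A) is within a factor $\log^3n/\log(1/p)$ of the largest possible range.

## 4 Proofs

The proofs of the lemmas are in Appendix B. The published results we use are stated in Appendix A.

### 4.1 Proof of Theorem 1

**Overview of the technical steps:**

- Lemmas 1–3 show that $A$ and $W$ have the same free energies.
- Lemma 4 realizes $G$ as a null graph at the optimal entropy cost.
- Tilting the null law by the partition function then identifies the mutual information.

**Notation:** Put
$$L=\log n,\quad T=1+t,\quad D=d-k,\quad N=np(1-p),\quad \varrho=\sqrt{L/D},\quad a=\frac{\sqrt{p(1-p)/n}}{\phi(t)} .$$
Gaussian tail estimates give $\phi(t)\asymp pT$ and $T^2\asymp\log(1/p)\le L$. Hence $a\asymp1/(T\sqrt{np})$. Since $\mu^2\sqrt d=a\sqrt{\lambda_n}$, assumption (A) gives
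$$(1+\sqrt{\lambda_n})\,aT\to0,\qquad \sqrt L\,\varrho=o(a),\qquad \sqrt{np}\,L\varrho\to0. \tag{1}$$

Write $\sqrt d\,u_i=(x_i,z_i)$. Here $x_i=\mu\sqrt d\,\sigma_i+\xi_i$ with $\xi_i\sim N(0,I_k)$, and $z_i\sim\gamma:=N(0,I_D)$. Let $X=(\sigma_i,\xi_i)_{i\le n}$ and $v_j=z_j/\sqrt D$. Then
$$G_{ij}=\mathbf 1\{\langle v_j,z_i\rangle+a_{ij}\ge t\},\qquad a_{ij}=\frac{\langle x_i,x_j\rangle-\tau d}{\sqrt D}+t .$$

Call $X$ *typical* if $\max_i|\xi_i|\le10\sqrt L$. Call a family of vectors, the rows of a matrix $V$, *$K$-regular* if for every $j$ and every $y$ with at most $j$ nonzero entries,
$$\big||V^\top y|-|y|\big|\le K\varrho\sqrt j\,|y| .$$
Finally, define symmetric matrices with zero diagonal by
$$S_{ij}=\frac{\sqrt{\lambda_n}}n\langle\sigma_i,\sigma_j\rangle,\qquad \Xi_{ij}=\frac{G_{ij}-\mathbb P(G_{ij}=1\mid X,z_j)}{\sqrt N}\qquad(j<i).$$

**Outline of the proof:** The first three lemmas need only (A).

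**Lemma 1 (Signal and noise).** *With probability at least $1-2n^{-30}$, $X$ is typical and $v_1,\dots,v_n$ are $9$-regular. For typical $X$, uniformly in $i\neq j$,*
$$a_{ij}=a\big(\sqrt{\lambda_n}\langle\sigma_i,\sigma_j\rangle+o(1+\sqrt{\lambda_n})\big).$$
*If also $j<i$ and $|v_j|=1+O(\varrho)$, then $A_{ij}=S_{ij}+\Xi_{ij}+o\big((1+\sqrt{\lambda_n})/n\big)$.*

**Lemma 2 (Gaussian comparison for one row).** *Fix $B,K>0$ and a sequence $\epsilon_n\to0$. Let $v_1,\dots,v_m$ be deterministic and $K$-regular, with $m\le n$, and let $|t_j-t|\le\epsilon_n/T$. For $z\sim\gamma$, set*
$$r_j=\frac{\mathbf 1\{\langle v_j,z\rangle\ge t_j\}-\mathbb P(\langle v_j,z\rangle\ge t_j)}{\sqrt N},$$
*and let $\bar r\sim N(0,I_m/n)$. For a probability measure $\nu$ on $[-B,B]^m$, let $\Delta(r)=\log\int e^{\langle b,r\rangle}\nu(db)$. Then*
$$|\mathbb E\psi(\Delta(r))-\mathbb E\psi(\Delta(\bar r))|=o(1),$$
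*uniformly over these data and over $1$-Lipschitz functions $\psi$.*

**Lemma 3 (Comparison of free energies).** *For a nonzero finite measure $\nu$ on arrays with $|b_{ij}|\le B$, let $F_\nu(M)=\log\int\exp(\sum_{j<i}b_{ij}M_{ij})\,\nu(db)$. For fixed $B$, uniformly over $\nu$ and typical $X$,*
$$\mathbb E\big[\,|F_\nu(\Xi)-\mathbb EF_\nu(\Gamma)|\ \big|\ X\big]=o(n).$$

For $Z=(z_1,\dots,z_n)$, define the null graph by $G^0_{ij}(Z)=\mathbf 1\{\langle z_i,z_j\rangle/\sqrt D\ge t\}$.

**Lemma 4 (Transport to the null graph).** *Suppose $\lambda_n\to\lambda<\infty$, and fix $\eta\in(0,1/2)$. There are a constant $K$ and a function $\tilde Z=(\tilde z_1,\dots,\tilde z_n)$ of $(X,Z)$ with the following properties for large $n$.*

*(a) With probability at least $1-n^{-8}$, we have $G^0(\tilde Z)=G$ and the vectors $\tilde z_j/\sqrt D$ are $K$-regular.*

*(b) $\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde Z\mid X)\,\|\,\gamma^{\otimes n}\big)\le(1-\eta)^{-2}\,n\lambda\kappa/4+o(n)$.*

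**The Gibbs measure.** For a matrix $M$ and a set $\mathcal S$ of labelings, define
$$H_\lambda(y;M)=\sum_{j<i}\Big(\sqrt\lambda\,M_{ij}\langle y_i,y_j\rangle-\frac{\lambda}{2n}\langle y_i,y_j\rangle^2\Big),\qquad \mathcal Z_{\mathcal S}(M)=\sum_{y\in\mathcal S}\pi^{\otimes n}(y)\,e^{H_\lambda(y;M)} .$$
Write $\mathcal Z$ for the sum over all labelings, and $\mathcal P_M(\mathcal S)=\mathcal Z_{\mathcal S}(M)/\mathcal Z(M)$. The measure $\mathcal P_W$ is the posterior in the Gaussian model, so
$$\mathbb E\log\mathcal Z(W)=n(\lambda\kappa/4-\iota(\lambda))+o(n). \tag{2}$$

Apply Lemmas 1 and 3, absorbing the signal and the quadratic term into $\nu$. For nonempty sets $\mathcal S=\mathcal S(\sigma)$, we obtain
$$\mathbb E\big|\log\mathcal Z_{\mathcal S}(A)-\mathbb E[\log\mathcal Z_{\mathcal S}(W)\mid\sigma]\big|=o(n). \tag{3}$$
Here and below, events of probability $O(n^{-8})$ can be ignored, because the quantities involved are $O(n^2)$.

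Lemma 1 also gives $\mathbb EH_\lambda(\sigma;A)=n\lambda\kappa/4+o(n)$. By (2) and (3),
$$0\le\mathbb E\,\mathrm{KL}\big(\mathbb P(\sigma\in\cdot\mid G)\,\|\,\mathcal P_A\big)=I(\sigma;G)-\mathbb EH_\lambda(\sigma;A)+\mathbb E\log\mathcal Z(A)=I(\sigma;G)-n\iota(\lambda)+o(n). \tag{4}$$
This is the lower bound on the mutual information.

**Upper bound on the mutual information.** Given any graph, let $A$ be its normalized adjacency matrix and $A_i=(A_{ij})_{j<i}$. Let $\mathcal Z^{(i)}$ be the partition function restricted to the first $i$ vertices. Then $\log\mathcal Z(A)=\sum_i\Delta_i(A_i)$, where
$$\Delta_i(A_i)=\log\frac{\mathcal Z^{(i)}}{\mathcal Z^{(i-1)}}=\log\int e^{\langle b,A_i\rangle-|b|^2/2n}\,\nu_i(db).$$
Here $\nu_i$ is the law of $(\sqrt\lambda\langle y_i,y_j\rangle)_{j<i}$, where $y_i\sim\pi$ and $y_{<i}$ is drawn independently from the Gibbs measure of the first $i-1$ vertices.

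The measure $\nu_i$ depends only on the graph on those vertices. Given that graph, $\Delta_i$ has the form in Lemma 2 up to an additive constant, and $\mathbb Ee^{\Delta_i(\bar r)}=1$.

Fix $\eta$ and $K$ as in Lemma 4, and a level $h>0$. Computing the $\Delta_i$ from the graph $G^0(Z)$, set
$$f(Z)=\sum_i\min(\Delta_i(A_i),h)\,\mathbf 1\{(z_j/\sqrt D)_{j<i}\text{ is }K\text{-regular}\}.$$

First let $Z\sim\gamma^{\otimes n}$, and condition on a regular past $z_{<i}$. By (1), each edge probability is $\bar\Phi(t/|v_j|)=p+o(a\phi(t))$. So $A_i$ differs from the centered row of Lemma 2 by $o(1/n)$ in each entry. The function $x\mapsto e^{\min(x,h)}$ is Lipschitz, so the conditional mean of $e^{\min(\Delta_i(A_i),h)}$ is at most $1+o(1)$. Iterating over $i$ gives
$$\log\int e^f\,d\gamma^{\otimes n}\le o(n). \tag{5}$$

Next consider the planted graph. Given typical $X$ and a regular past, $A_i$ differs from a centered row by $O(1/n)$ in each entry. Lemma 2 and the bound $x_+\le e^x$ give
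$$\mathbb E(\Delta_i(A_i)-h)_+\le e^{C-h}+o(1),$$
where $C$ depends only on $\lambda$ and $\pi$. By Lemma 4(a),
$$\mathbb Ef(\tilde Z)\ge\mathbb E\log\mathcal Z(A)-ne^{C-h}-o(n). \tag{6}$$

Fano's inequality and Lemma 4(a) give $I(\sigma;G)\le I(X;\tilde Z)+O(1)$. Also, $I(X;\tilde Z)\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(\tilde Z\mid X)\|\mathbb Q)$ for every probability measure $\mathbb Q$. Choose $d\mathbb Q\propto e^fd\gamma^{\otimes n}$. Lemma 4(b), (5) and (6) yield
$$I(\sigma;G)\le(1-\eta)^{-2}\,\frac{n\lambda\kappa}4-\mathbb E\log\mathcal Z(A)+ne^{C-h}+o(n).$$
Divide by $n$ and let $n\to\infty$, then $h\to\infty$ and $\eta\to0$. By (2)–(4), we get $I(\sigma;G)/n\to\iota(\lambda)$ and
$$\mathbb E\,\mathrm{KL}\big(\mathbb P(\sigma\in\cdot\mid G)\,\|\,\mathcal P_A\big)=o(n). \tag{7}$$

**A transfer principle.** Let $\sigma'$ be a posterior sample, independent of $\sigma$ given $G$. For fixed $c>0$, we claim that
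$$\max_\sigma\mathbb E[\log\mathcal Z_{\mathcal S(\sigma)}(W)\mid\sigma]\le\mathbb E\log\mathcal Z(W)-cn\quad\Longrightarrow\quad\mathbb P(\sigma'\in\mathcal S(\sigma))\to0. \tag{8}$$
Changing one label changes $\mathbb E[\log\mathcal Z(W)\mid\sigma]$ by $O(1)$, so this quantity has variance $O(n)$. By (3), $\mathcal P_A(\mathcal S(\sigma))\le e^{-cn/2}$ with probability tending to one. Now apply (7) and the entropy inequality $P(\mathcal S)\log(1/Q(\mathcal S))\le\mathrm{KL}(P\|Q)+\log2$.

**The case $\lambda>\lambda_c$.** By (2), $\mathbb E\log\mathcal Z(W)\ge cn$. For $\mathcal S=\{y:\|R(y,\sigma)\|_F\le\epsilon\}$, Jensen's inequality gives
$$\mathbb E[\log\mathcal Z_{\mathcal S}(W)\mid\sigma]\le\lambda\epsilon^2n/2+O(1).$$
For small $\epsilon$, (8) shows that $\sigma'$ achieves partial recovery.

**The case $\lambda<\lambda_c$.** Choose $\epsilon>0$ with $\lambda+\epsilon<\lambda_c$. Let $W'$ be a spiked Wigner matrix of strength $\epsilon$, with the same labels and fresh noise. Repeat (4) with the energy $H_\lambda(y;A)+H_\epsilon(y;W')$, absorbing the second term into $\nu$. This gives
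$$I(\sigma;G,W')\ge I(\sigma;W,W')-o(n)=n\iota(\lambda+\epsilon)-o(n).$$
By concavity, $\iota$ is linear on $[0,\lambda_c)$. Hence $I(\sigma;W'\mid G)\ge n\epsilon\kappa/4-o(n)$.

On the other hand, comparing with the Gaussian law centered at $\mathbb E[W'\mid G]$ gives
$$I(\sigma;W'\mid G)\le\frac{\epsilon}{2n}\sum_{j<i}\mathbb E\operatorname{Var}(\langle\sigma_i,\sigma_j\rangle\mid G).$$
Together these force $\mathbb E[\langle\sigma_1,\sigma_2\rangle\mid G]\to0$ in $L^2$. So every estimator satisfies
$$\mathbb E\|R(\hat\sigma,\sigma)\|_F^2=\frac1{n^2}\sum_{i,j}\mathbb E\big[\langle\hat\sigma_i,\hat\sigma_j\rangle\,\mathbb E[\langle\sigma_i,\sigma_j\rangle\mid G]\big]\to0.\qquad\square$$

### 4.2 Proof of Theorem 2

**Overview of the technical steps:**

- The overlap of two posterior samples concentrates at $\pm q$.
- This makes the posterior second-moment matrix nearly rank one.
- Adding one vertex identifies the entries of its leading eigenvector.

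The case $\lambda=0$ is covered by the end of Section 4.1, so assume $\lambda>0$.

**The overlap.** We bound the free energy at fixed overlap, as in El Alaoui and Krzakala (2018). Let
$$\Psi(\alpha)=\mathbb E\log\cosh(\lambda\alpha+\sqrt{\lambda\alpha}\,g)-\lambda\alpha/2-\lambda\alpha^2/4 .$$
By symmetry, take $\sigma=(1,\dots,1)$ and consider labelings with $R(y,\sigma)=\alpha\ge0$. For these,
$$H_\lambda(y;W)=\sqrt\lambda\sum_{j<i}\Gamma_{ij}y_iy_j+\lambda\alpha\sum_iy_i-n\Big(\frac{\lambda\alpha^2}2+\frac\lambda4\Big)+O(1).$$
Drop the constraint on $y$ and apply Proposition 2. The expected log partition function of these labelings is then at most $n\Psi(\alpha)+O(1)$.

There are $n+1$ possible overlaps. By Gaussian concentration, summing over them adds only $O(\sqrt{nL})$. By Proposition 1, $\mathbb E\log\mathcal Z(W)=n\Psi(q)+o(n)$, and $q$ is the unique maximizer of $\Psi$. Thus (8) applies to $\{y:\big||R(y,\sigma)|-q\big|\ge\epsilon\}$ for each $\epsilon>0$.

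Let $\sigma^1,\sigma^2,\dots$ be conditionally independent posterior samples, and let $R_{ll'}=R(\sigma^l,\sigma^{l'})$. Since $(\sigma^1,\sigma^2)$ has the law of $(\sigma,\sigma')$, we have $|R_{12}|\to q$ in probability.

Put $\Sigma=\mathbb E[\sigma\sigma^\top\mid G]/n$. Then $\operatorname{tr}\Sigma^2=\mathbb E[R_{12}^2\mid G]\to q^2$ in $L^1$, which proves the variance formula. If $q=0$, every estimator has $\mathbb ER(\hat\sigma,\sigma)^2\le\mathbb E\|\Sigma\|_{\rm op}\to0$, and we are done. Assume now that $q>0$.

**Rank one.** Apply Proposition 3 to any subsequential limit of the overlap array. Almost surely, its directing measure satisfies $|\langle h,h'\rangle|=q$ for almost all pairs $h,h'$. By continuity this holds for all pairs in the support, including $h=h'$. Equality in Cauchy–Schwarz then shows that the support lies in some set $\{h,-h\}$.

Therefore $R_{12}R_{23}R_{31}\to q^3$, and so $\operatorname{tr}\Sigma^3\to q^3$, in probability. Since $\Sigma\succeq0$ and $\operatorname{tr}\Sigma^2\to q^2$, the top eigenvalue tends to $q$ and the sum of squares of the others tends to zero.

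Let $\theta\theta^\top/n$ be the top spectral component of $\Sigma$, with $\theta=0$ if the top eigenvalue is not simple. Since $n\Sigma_{ii}=1$, we have $|\theta_i|\le1$. Moreover, in probability,
$$|\theta|^2/n\to q,\qquad\|\Sigma-\theta\theta^\top/n\|_F\to0. \tag{9}$$

Let $\zeta=\langle\sigma,\theta\rangle/|\theta|^2$, and define $\zeta_l$ likewise from $\sigma^l$. By (9), $R_{12}=q\zeta_1\zeta_2+o_P(1)$. Hence
$$\zeta_1^2=\frac{|\zeta_1\zeta_2|\,|\zeta_1\zeta_3|}{|\zeta_2\zeta_3|}\to1,$$
and so $|\zeta|\to1$ in probability. Also by (9), every estimator satisfies $R(\hat\sigma,\sigma)=\zeta\langle\hat\sigma,\theta\rangle/n+o_P(1)$. The best choice is $\hat\sigma=\operatorname{sign}\theta$, and exchangeability of the vertices gives
$$\max_{\hat\sigma}\mathbb E|R(\hat\sigma,\sigma)|=\mathbb E|\theta_n|+o(1). \tag{10}$$

**Adding a vertex.** Define $\theta^-$ and $\zeta^-$ in the same way from the graph on the first $n-1$ vertices. Set $\chi=\sqrt\lambda\sum_{j<n}A_{nj}\theta^-_j$. Use Lemma 1, and Lemma 2 with a point mass $\nu$. Given $(X,z_{<n})$, the variable $\sigma_n\operatorname{sign}(\zeta^-)\chi$ is asymptotically $N(\lambda q,\lambda q)$. Under this Gaussian law, both $\tanh$ and $\tanh^2$ have mean $q$. Therefore
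$$\frac1n\sum_{j<n}\mathbb E\big(\sigma_n\sigma_j-\theta_j^-\tanh\chi\big)^2\to1-q^2 .$$
This equals the limiting error of the conditional expectation $n\Sigma_{nj}$. By orthogonality,
$$\frac1n\sum_{j<n}\mathbb E\big(n\Sigma_{nj}-\theta^-_j\tanh\chi\big)^2\to0 .$$
By (9) and exchangeability, the same holds with $\theta_n\theta_j$ in place of $\theta_j^-\tanh\chi$. Comparing Euclidean norms over $j$ gives $|\theta_n|-|\tanh\chi|\to0$ in probability. Thus
$$\mathbb E|\theta_n|\to\mathbb E\big|\tanh(\lambda q+\sqrt{\lambda q}\,g)\big|=1-2\bar\Phi(\sqrt{\lambda q}).$$
The equality holds because both sides are one minus twice the Bayes error for a uniform sign observed in Gaussian noise at signal-to-noise ratio $\lambda q$. Now use (10). $\square$

### 4.3 Proof of Theorem 3

We use a finite version of the rank reduction of Montanari and Sen (2016).

**Lemma 5 (Discretizing the SDP).** *For each $\epsilon>0$ there is a finite set $\mathcal N$ of unit vectors, independent of $n$, such that for every symmetric $M$,*
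$$0\le\mathrm{SDP}(M)-\max_{y\in\mathcal N^n}\sum_{i,j}M_{ij}\langle y_i,y_j\rangle\le4\epsilon\|M\|_{\infty\to1}.$$

A maximum of $e^{Cn}$ numbers $x_l$ is within $Cn/\beta$ of $\beta^{-1}\log\sum_le^{\beta x_l}$. Letting $n\to\infty$ and then $\beta\to\infty$, Lemma 3 extends to maxima of $e^{O(n)}$ affine functions with bounded coefficients. In particular,
$$\mathbb E\|\Xi\|_{\infty\to1}=\mathbb E\|\Gamma\|_{\infty\to1}+o(n)=O(n). \tag{11}$$

We also use the Gaussian rounding formula and the inequality of Nesterov (1998):
$$\mathbb E[R(\hat\sigma_{\rm SDP},\sigma)^2\mid G,\sigma]=\frac2{\pi n^2}\sum_{i,j}\arcsin(\sigma_i\sigma_j\hat Y_{ij})\ge\frac{2}{\pi n^2}\,\sigma^\top\hat Y\sigma . \tag{12}$$
The inequality holds because entrywise powers of $\hat Y$ are positive semidefinite and $\arcsin$ has nonnegative Taylor coefficients.

**Part (a).** Combine Lemmas 1 and 5, (11), and the extension of Lemma 3, and let $\epsilon\to0$. This gives
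$$\mathrm{SDP}(A)=\mathbb E\,\mathrm{SDP}(W)+o_P(n),\qquad \mathrm{SDP}(A-S)=\mathbb E\,\mathrm{SDP}(\Gamma)+o_P(n).$$
By Proposition 4,
$$\langle S,\hat Y\rangle\ge\mathrm{SDP}(A)-\mathrm{SDP}(A-S)\ge c(\lambda)n-o_P(n).$$
So $\sigma^\top\hat Y\sigma/n^2\ge c(\lambda)/\sqrt\lambda-o_P(1)$, and (12) gives partial recovery.

**Part (b).** Optimality of $\hat Y$ and Grothendieck's inequality give
$$\frac{\sqrt{\lambda_n}}n\big(n^2-\sigma^\top\hat Y\sigma\big)=\langle S,\sigma\sigma^\top-\hat Y\rangle\le\langle A-S,\hat Y-\sigma\sigma^\top\rangle\le4\|A-S\|_{\infty\to1}.$$
By Lemma 1 and (11), the right side is $o_P(n\sqrt{\lambda_n})$. Hence the average of $\sigma_i\sigma_j\hat Y_{ij}$ tends to one. The equality in (12) then gives $\mathbb ER(\hat\sigma_{\rm SDP},\sigma)^2\to1$. $\square$

## 5 Discussion

Once the dimension exceeds the average degree by a polylogarithmic factor, a similarity graph carries the same information per vertex about its clusters as the matching SBM. This happens far below the dimension at which its geometry becomes undetectable. In this range, treating the edges as independent costs nothing in the recovery threshold.

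Our results do not cover bounded average degree, or the window $np\log(1/p)\lesssim d\lesssim np\log^3n$. We expect Theorems 1 and 2 to extend to $d\gg np\log(1/p)$, provided $d$ also exceeds a suitable power of $\log n$. Finally, the SDP attains the thresholds, but we do not give an efficient algorithm that attains the exact error in Theorem 2.

## Appendix A. Useful results

**Proposition 1 (Spiked Wigner model;** Lelarge and Miolane, 2019; Deshpande et al., 2017**).** *The limit $\iota(\lambda)$ exists, is concave, and satisfies $0\le\iota(\lambda)\le\lambda\kappa/4$. For $\pi$ uniform on $\{\pm1\}$ and $\lambda>0$, the function $\Psi$ of Section 4.2 has the unique maximizer $q(\lambda)$ on $[0,1]$, and $\lambda/4-\iota(\lambda)=\Psi(q)$. Moreover, $q>0$ if and only if $\lambda>1$.*

**Proposition 2 (Replica-symmetric bound;** Guerra, 2001**).** *For $\beta\ge0$, $h\in\mathbb R$ and $\alpha\in[0,1]$,*
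$$\frac1n\mathbb E\log\Big(2^{-n}\sum_{y\in\{\pm1\}^n}e^{\beta\sum_{j<i}\Gamma_{ij}y_iy_j+h\sum_iy_i}\Big)\le\mathbb E\log\cosh(h+\beta\sqrt\alpha\,g)+\frac{\beta^2}4(1-\alpha)^2 .$$

**Proposition 3 (Dovbysh–Sudakov;** Panchenko, 2010**).** *Consider an infinite, bounded, positive semidefinite random array whose law is invariant under finite permutations of the indices. Its off-diagonal entries have the law of $(\langle h_l,h_{l'}\rangle)_{l\ne l'}$, where the $h_l$ are conditionally i.i.d. from a random probability measure on a separable Hilbert space.*

**Proposition 4 (Gaussian SDP;** Montanari and Sen, 2016, Theorem 5**).** *We have $\mathbb E\,\mathrm{SDP}(\Gamma)=(2+o(1))n$. For labels in $\{\pm1\}$ and $\lambda>1$, there is $c(\lambda)>0$ with $\mathbb E\,\mathrm{SDP}(W)\ge(2+c(\lambda)-o(1))n$.*

Their statement is in probability and includes a diagonal. The diagonal changes the value by its trace, which is $O_P(1)$. Gaussian concentration then gives the form above.

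**Proposition 5 (Classical inequalities).**

1. *(Davidson and Szarek, 2001.) Let $\Theta$ be a $j\times D$ standard Gaussian matrix and $x>0$. With probability at least $1-2e^{-x^2/2}$, we have $\big||\Theta^\top y|-\sqrt D|y|\big|\le(\sqrt j+x)|y|$ for all $y$.*
2. *(Gaussian hypercontractivity.) If $F,F'\ge0$ are functionals of two Brownian motions with constant correlation $\rho$, then $\mathbb EFF'\le\|F\|_{1+|\rho|}\|F'\|_{1+|\rho|}$.*
3. *(Grothendieck.) For vectors $y_i,y_j'$ in the unit ball of a Hilbert space, $|\sum_{i,j}M_{ij}\langle y_i,y'_j\rangle|\le2\|M\|_{\infty\to1}$.*
4. *(Kirszbraun.) A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same Lipschitz constant.*

## Appendix B. Proofs of lemmas

### Proof of Lemma 1

A Gaussian tail bound shows that $X$ is typical with probability at least $1-n^{-30}$. For regularity, use Proposition 5(1) with $x=8\sqrt{jL}$ and a union bound over the at most $n^j$ supports of each size $j$.

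Let $\bar a=a(1+\sqrt{\lambda_n})$. By (1), $L/\sqrt d=o(a)$. Hence $\mu\sqrt L=(a\sqrt{\lambda_n}\cdot L/\sqrt d)^{1/2}=o(\bar a)$. For typical $X$, it follows that
$$\frac{\langle x_i,x_j\rangle}{\sqrt D}=a\sqrt{\lambda_n}\langle\sigma_i,\sigma_j\rangle+o(\bar a).$$

When $xT\to0$, we have $\bar\Phi(t-x)=p+(1+o(1))x\phi(t)$. Also $T\varrho=o(a)$. Suppose that $|v_j|=1+O(\varrho)$ and that the rescaled threshold $\tau d/\sqrt D$ is set to $t+b\bar a$, with $b$ bounded. Then
$$\mathbb P(G_{ij}=1\mid X,z_j)=\bar\Phi\Big(\frac{t+b\bar a-\langle x_i,x_j\rangle/\sqrt D}{|v_j|}\Big)=p+\phi(t)\big(a\sqrt{\lambda_n}\langle\sigma_i,\sigma_j\rangle-b\bar a+o(\bar a)\big).$$

The labels are centered, and the exceptional events have probability $o(a\phi(t))$. So the edge probability at this threshold is $p-(b+o(1))\bar a\phi(t)$. By monotonicity, the true threshold has $b=o(1)$. Both claims follow, since $a\phi(t)/\sqrt N=1/n$. $\square$

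### Proof of Lemma 2

It suffices to consider an arbitrary sequence of admissible data. Dividing $v_j$ and $t_j$ by $|v_j|$ preserves the hypotheses, with new $K$ and $\epsilon_n$. So assume $|v_j|=1$.

Let $s=\lceil npL\rceil$ and $\delta=\varrho\sqrt s$, which tends to zero. Let $M=VV^\top-I$. Regularity gives $|M_{jl}|\le C\varrho$, and $\|M_{JJ}\|_{\rm op}\le C\delta$ for $|J|\le2s$.

Split any vector $y$ into blocks of $s$ coordinates in decreasing order of magnitude. The norms of the blocks sum to at most $|y|+\|y\|_1/\sqrt s$. Therefore
$$|y^\top My|\le C\delta\big(|y|^2+\|y\|_1^2/s\big). \tag{13}$$

**A martingale.** Write $z=\beta_1$ for a standard Brownian motion $(\beta_u)$ in $\mathbb R^D$. Let
$$h_j(u)=\frac1{\sqrt{1-u}}\,\phi\Big(\frac{t_j-\langle v_j,\beta_u\rangle}{\sqrt{1-u}}\Big),\qquad Q_j=\int_0^1h_j(u)^2\,du .$$
Itô's formula gives $\sqrt N\,r_j=\int_0^1h_j(u)\langle v_j,d\beta_u\rangle$. So $\langle b,r\rangle$ is the terminal value of a continuous martingale with quadratic variation
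$$Q(b)=\frac1N\int_0^1\Big|\sum_jb_jh_j(u)v_j\Big|^2du .$$

**Diagonal terms.** The Itô isometry gives $\mathbb EQ_j=(1+o(1))p(1-p)$. The Burkholder–Davis–Gundy inequality gives $\mathbb EQ_j^2\le C\,\mathbb E(\sqrt Nr_j)^4\le Cp$. For $0\le\rho\le C\varrho$, interpolation of norms and $\varrho L\to0$ give
$$\|Q_j\|_{1+\rho}\le(C/\sqrt p)^{2\rho}\,\mathbb EQ_j=(1+o(1))\,\mathbb EQ_j .$$
By Proposition 5(2), $\operatorname{Cov}(Q_j,Q_l)\le o(p^2)$ for $j\ne l$. Since $np\to\infty$, it follows that
$$\frac1N\sum_jb_j^2Q_j-\frac{|b|^2}n\to0\quad\text{in }L^2,$$
uniformly over deterministic $b\in[-B,B]^m$.

**Off-diagonal terms.** For $j\ne l$, the quantity $\mathbb Eh_j(u)h_l(u)$ is the standard bivariate normal density with correlation $uM_{jl}$, evaluated at $(t_j,t_l)$. Since $\varrho T^2\to0$, it is at most $C\phi(t)^2$. Hence
$$\mathbb E\int_0^1\|h(u)\|_1^2\,du\le C(np+n^2p^2T^2)\le CsN .$$
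By (13), $\mathbb E\sup_b|Q(b)-N^{-1}\sum_jb_j^2Q_j|\le C\delta$, where $b$ ranges over $[-B,B]^m$. With $Q^*=\sup_bQ(b)$, we conclude that
$$\sup_b\mathbb E\big|Q(b)-|b|^2/n\big|\to0,\qquad \mathbb E(Q^*-B^2)_+\to0. \tag{14}$$

**Uniform integrability.** We have
$$\Big\langle\int b\,\nu(db),\,r\Big\rangle\le\Delta(r)\le\frac{Q^*}2+\log\int e^{\langle b,r\rangle-Q(b)/2}\,\nu(db).$$
The left side is bounded in $L^2$, and the last integral has mean at most one. By (14), the sequence $\Delta(r)$ is uniformly integrable. The same argument applies to $\Delta(\bar r)$.

**Convergence in law.** The event $\mathcal E=\{Q^*\le2B^2\}$ has probability tending to one. The exponential supermartingale gives $\mathbb E[e^{2\langle b,r\rangle}\mathbf 1_{\mathcal E}]\le e^{4B^2}$. For independent samples $b^1,\dots,b^\ell$ from $\nu$, it follows that
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(e^{\Delta(r)}-\frac1\ell\sum_{l\le\ell}e^{\langle b^l,r\rangle}\Big)^2\Big]\le\frac{e^{4B^2}}\ell .$$
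The same bound holds for $\bar r$ without the indicator.

For fixed $\ell$, apply (14) to linear combinations of the $b^l$, with a larger $B$. The martingale central limit theorem shows that $(\langle b^l,r\rangle)_{l\le\ell}$ and $(\langle b^l,\bar r\rangle)_{l\le\ell}$ have the same subsequential limits in law. Letting $\ell\to\infty$, so do $e^{\Delta(r)}$ and $e^{\Delta(\bar r)}$. By tightness, so do their logarithms. Uniform integrability upgrades this to convergence in the Wasserstein-1 distance, which is the claim. $\square$

### Proof of Lemma 3

Condition on a typical $X$. Let $M^{(i)}$ take its lower-triangular rows $1,\dots,i$ from $\Xi$ and the remaining rows from $\Gamma$.

The matrices $M^{(i)}$ and $M^{(i-1)}$ differ only in row $i$, and their common rows are independent of $z_i$ and of row $i$ of $\Gamma$. Condition on $z_{<i}$ and on the later rows of $\Gamma$. As a function of row $i$, $F_\nu$ is then a constant plus a function $\Delta$ as in Lemma 2.

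If $v_{<i}$ is $9$-regular, Lemma 2 applies with $t_j=t-a_{ij}$, by Lemma 1 and (1). The complementary event contributes $o(1)$, because $|\Delta(r)|\le B\|r\|_1$. Summing over $i$ gives
$$|\mathbb E\psi(F_\nu(\Xi))-\mathbb E\psi(F_\nu(\Gamma))|=o(n)$$
uniformly over $1$-Lipschitz $\psi$.

Take $\psi(x)=|x-\mathbb EF_\nu(\Gamma)|$. The Gaussian Poincaré inequality gives $\operatorname{Var}F_\nu(\Gamma)\le B^2n$, which completes the proof. $\square$

### Proof of Lemma 4

We expose one vertex at a time, as is common for geometric graphs (Brennan et al., 2020; Liu et al., 2022). The resulting map is triangular. Its entropy is computed by a change of variables, as in Talagrand (1996).

For atypical $X$, set $\tilde Z=Z$. From now on, condition on a typical $X$. By Lemma 1, $|a_{ij}|\le Ba$ for a constant $B\ge1$.

**Step 1: the one-dimensional profile.** Define
$$w_0(x)=\frac{\phi(t)}{\phi(x)}\cdot\begin{cases}\Phi(x)/(1-p),&x\le t,\\ \bar\Phi(x)/p,&x\ge t.\end{cases}$$
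This function increases from $0$ to $w_0(t)=1$ and then decreases to $0$. It solves the Stein equation
$$xw_0(x)-w_0'(x)=\phi(t)\,\frac{\mathbf 1\{x\ge t\}-p}{p(1-p)} .$$
The equation and the sign of $w_0'$ give $0\le w_0'\le T$ for $x<t$, and $-\phi(t)/p\le w_0'\le0$ for $x>t$. Gaussian integration by parts gives
$$\mathbb E[w_0(g)^2+w_0'(g)^2]=\mathbb E\big(gw_0(g)-w_0'(g)\big)^2=\frac{\phi(t)^2}{p(1-p)}=\frac1{na^2}\asymp pT^2 .$$

Let $w=(w_0-\eta)_+/(1-\eta)$, and let $\mathcal I=\{w_0\ge\eta\}$ be its support. Then $0\le w\le1$, $w(t)=1$ and $|w'|\le CT$.

Let $g'$ be normal with mean $O(a)$ and variance $1+O(\varrho)$. Uniformly over functions $0\le F\le1$,
$$\mathbb EF(g')\le(1+o(1))\,\mathbb EF(g)+o(p).$$
Indeed, for each fixed large $\ell$, the density ratio tends to one on $[-\ell T,\ell T]$ by (1), and the mass outside is at most $2p^{c\ell^2}$. Together with Markov's inequality for $w_0^2$, this gives
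$$\mathbb E[w(g')^2+w'(g')^2]\le\frac{1+o(1)}{(1-\eta)^2na^2},\qquad \mathbb P(g'\in\mathcal I)\le C_\eta\,pL . \tag{15}$$

**Step 2: few constraints are active.** Set $s=\lceil e^2C_\eta npL\rceil$ and $\delta=\varrho\sqrt s$. By (1),
$$Ta\sqrt s\le C\sqrt L,\qquad \omega:=Ta+\delta\sqrt L\to0. \tag{16}$$
Fix a vertex $i$. For $j<i$, write $a_j=a_{ij}$ and
$$g_j(z)=\langle v_j,z\rangle+a_j,\qquad J(z)=\{j<i:g_j(z)\in\mathcal I\}.$$

Outside an event of probability $n^{-30}$, we have $|z_i|^2/D=1+O(\varrho)$. Given such a $z_i$, the variables $g_j(z_i)$ are independent and satisfy (15). So $|J(z_i)|\ge s$ has conditional probability at most $(enC_\eta pL/s)^s\le e^{-s}\le n^{-30}$.

Call $i$ *good* if $v_{<i}$ is $9$-regular and $\gamma(\{z:|J(z)|\ge s\})\le n^{-10}$. This depends only on $X$ and $z_{<i}$. By Markov's inequality, all vertices are good with probability $1-O(n^{-19})$.

We will set $\tilde z_i=z_i+U_i(z_i)$. The map $U_i$ depends on $(X,z_{<i})$ and satisfies
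$$\sup_z|U_i(z)|\le2Ba\sqrt s. \tag{17}$$
If $i$ is not good, take $U_i=0$.

**Step 3: the map for a good vertex.** Let $\tilde v_j=\tilde z_j/\sqrt D$ for $j<i$, and let $V$ and $\tilde V$ have rows $v_j$ and $\tilde v_j$. By (17) for earlier vertices,
$$|\tilde v_j-v_j|\le2Ba\sqrt{s/D}\le C\varrho .$$
So $\tilde V$ is $K$-regular, for a constant $K$ independent of $i$. Put $M=\tilde V\tilde V^\top-I$. For every $J$ with $|J|\le2s$,
$$\|M_{JJ}\|_{\rm op}\le C\delta,\qquad\|(V-\tilde V)_J\|_F\le Cas/\sqrt D\le C\delta . \tag{18}$$

Define $\varepsilon_j(z)=a_j+\langle v_j-\tilde v_j,z\rangle$ and the open set
$$\mathcal G=\{z:\ |J(z)|<s,\ \ |\varepsilon_j(z)-a_j|<10Ba\delta\text{ for all }j<i\}.$$
The bound $10Ba\delta$ is at least $5\sqrt L$ standard deviations of $\varepsilon_j$. Hence $\gamma(\mathcal G^c)\le2n^{-10}$.

For $z\in\mathcal G$, let $\Lambda=\operatorname{diag}(w(g_j(z)))$. Define $c=c(z)$ and $U$ by
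$$c=\Lambda(\varepsilon-Mc),\qquad U(z)=\tilde V^\top c . \tag{19}$$
Any solution $c$ is supported on $J=J(z)$. By (18), it exists, is unique, and satisfies $|c|\le(B+o(1))a\sqrt s$. So (17) holds on $\mathcal G$.

Let $e=Mc$. For every $j$, (18) gives $|e_{J\cup\{j\}}|\le C\delta a\sqrt s$. By (16),
$$T\max_j|\varepsilon_j-e_j|\le C\omega,\qquad T\Big(\sum_{j\in J}(\varepsilon_j-e_j-a_j)^2\Big)^{1/2}\le C\omega . \tag{20}$$

**Step 4: every edge is preserved.** We have $\langle\tilde v_j,z\rangle=g_j-\varepsilon_j$ and $\langle\tilde v_j,U(z)\rangle=c_j+e_j$. Since $c_j=w(g_j)(\varepsilon_j-e_j)$,
$$\langle\tilde v_j,z+U(z)\rangle-t=(g_j-t)-(1-w(g_j))(\varepsilon_j-e_j).$$
Because $w(t)=1$, we have $|1-w(g_j)|\le CT|g_j-t|$. By (20), the last term is at most $C\omega|g_j-t|$ in absolute value. Thus for all $z\in\mathcal G$ and all $j<i$,
$$\mathbf 1\{\langle\tilde v_j,z+U(z)\rangle\ge t\}=\mathbf 1\{g_j(z)\ge t\}. \tag{21}$$

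**Step 5: extension.** For $z,z'\in\mathcal G$, with primes marking values at $z'$,
$$c-c'=(\Lambda-\Lambda')(\varepsilon-e)+\Lambda'(\varepsilon-\varepsilon')-\Lambda'M(c-c').$$
Every term is supported on $J(z)\cup J(z')$. By (20) and regularity, the first term on the right has norm at most $C\omega|z-z'|$. By (18), the other two have norms at most $C\delta|z-z'|$ and $C\delta|c-c'|$. Hence $U$ is $C\omega$-Lipschitz on $\mathcal G$.

Extend $U$ by Kirszbraun's theorem to a map from $\mathbb R^D$ into the span of the $\tilde v_j$. Then project onto the ball in (17), which changes nothing on $\mathcal G$. This defines $U_i=U$. The admissible extensions lie in a compact metric space of maps, so a measurable selection lets us choose one measurably in $(X,z_{<i})$, up to a null set.

**Step 6: the entropy cost.** The map $z\mapsto z+U(z)$ is a bi-Lipschitz bijection. For $z\sim\gamma$, a change of variables gives
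$$\mathrm{KL}\big(\mathrm{Law}(z+U(z))\,\|\,\gamma\big)=\mathbb E\big[\tfrac12|U|^2+\langle z,U\rangle-\log\det(I+\nabla U)\big].$$
Gaussian integration by parts gives $\mathbb E\langle z,U\rangle=\mathbb E\operatorname{tr}\nabla U$. Since $\|\nabla U\|_{\rm op}\le C\omega$, expanding the logarithm yields
$$\mathrm{KL}\big(\mathrm{Law}(z+U(z))\,\|\,\gamma\big)\le\frac{1+C\omega}2\,\mathbb E\big[|U|^2+\|\nabla U\|_F^2\big]. \tag{22}$$

The matrix $\nabla U$ has rank at most $n$, and $|U|^2\le CL$. So $\mathcal G^c$ contributes $o(1)$ to (22). Almost everywhere on $\mathcal G$, differentiating (19) gives
$$\nabla c=\operatorname{diag}\big(w'(g_j)(\varepsilon_j-e_j)\big)V+\Lambda(V-\tilde V)-\Lambda M\nabla c ,$$
and only the rows in $J$ are nonzero. By (18)–(20),
$$|U|\le(1+C\delta)\Big(\sum_ja_j^2w(g_j)^2\Big)^{1/2}+C\omega,\qquad\|\nabla U\|_F\le(1+C\delta)\Big(\sum_ja_j^2w'(g_j)^2\Big)^{1/2}+C\omega .$$
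Each $g_j$ has law $N(a_j,|v_j|^2)$, so (15) applies. Since $\sum_ja_j^2\le B^2na^2$, we obtain, uniformly over good vertices,
$$\mathrm{KL}\big(\mathrm{Law}(\tilde z_i\mid X,z_{<i})\,\|\,\gamma\big)\le\frac1{2(1-\eta)^2na^2}\sum_{j<i}a_{ij}^2+o(1). \tag{23}$$
For a vertex that is not good, the left side is zero.

**Step 7: all vertices.** The vectors $\tilde z_{<i}$ are functions of $(X,z_{<i})$. By the chain rule and convexity, $\mathrm{KL}(\mathrm{Law}(\tilde Z\mid X)\|\gamma^{\otimes n})$ is at most the sum over $i$ of the bounds (23). By Lemma 1, $a_{ij}^2/a^2=\lambda\langle\sigma_i,\sigma_j\rangle^2+o(1)$. Averaging over $X$ proves (b).

With probability at least $1-n^{-8}$, $X$ is typical, $v_1,\dots,v_n$ are $9$-regular, every vertex is good, and each $z_i$ lies in its set $\mathcal G$. On this event, (21) gives $G^0(\tilde Z)=G$, and (17) gives $K$-regularity. This proves (a). $\square$

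### Proof of Lemma 5

The first inequality holds because Gram matrices of unit vectors are feasible.

For the second, choose $\ell$ and a finite set $\mathcal N$ of unit vectors in $\mathbb R^\ell$ such that an $N(0,I_\ell/\ell)$ vector has mean squared distance at most $\epsilon^2$ from $\mathcal N$. Write an optimizer as the Gram matrix of unit vectors $b_1,\dots,b_n\in\mathbb R^n$. Let $\Theta$ be an $\ell\times n$ matrix with independent $N(0,1/\ell)$ entries, and let $y_i\in\mathcal N$ be nearest to $\Theta b_i$. Then
$$\langle b_i,b_j\rangle-\mathbb E\langle y_i,y_j\rangle=\mathbb E\langle\Theta b_i-y_i,\Theta b_j\rangle+\mathbb E\langle y_i,\Theta b_j-y_j\rangle .$$
In the Hilbert space of square-integrable random vectors, each term on the right pairs a unit vector with a vector of norm at most $\epsilon$. Two applications of Grothendieck's inequality give
$$\mathrm{SDP}(M)-\mathbb E\sum_{i,j}M_{ij}\langle y_i,y_j\rangle\le4\epsilon\|M\|_{\infty\to1}.$$
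The maximum over $\mathcal N^n$ is at least this expectation. $\square$
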